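# Exact uniform risk of iterative spline smoothing for the mean of functional data

Claude

*Autonomous unpublished manuscript*

**Summary.** Yao and Lee (2006) estimated the mean of functional data by repeatedly subtracting predicted trajectories and refitting a spline, and proved uniform consistency after one iteration on dense designs. We study a version of their iteration that uses conditional expectations and a regularized pilot covariance. Each of $n$ subjects is observed at $m$ independent random times, $2\le m\le n$. Trajectories are Lipschitz, fourth moments are finite and the mean lies in a known Hölder ball of order $\alpha\ge2$. If $m\to\infty$, however slowly, spline smoothers of the working data behave to first order as if applied to independent data shifted by the average trajectory. After a final kernel step, the uniform error has an asymptotic bound with explicit constants, for every $m$ and every positive number of iterations. For Gaussian data with eigenfunctions as smooth as the mean, we prove a matching lower bound under bounded losses. The converged estimator is then asymptotically minimax, constant included, for sparse designs, dense designs and the transition between them. One iteration suffices if $m\to\infty$.

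*Keywords*: Exact minimax constant; Functional data; Phase transition; Splines; Supremum norm; Within-subject correlation

## 1. Introduction

Measurements on one subject share a random trajectory, and a smoother of the pooled data treats this trajectory as noise. Yao and Lee (2006) proposed to predict it, subtract it and smooth again, a method that they called iterative penalized spline (IPS) fitting. Their theorem 1 states that the resulting working data approach independent data. Their theorem 2 deduces uniform consistency of the mean and covariance estimators. Both concern one iteration on a dense deterministic design, under conditions on the eigenvalue spacings, and the accompanying bound is no smaller in order than $n^{-1/4}$. They also suggested using the conditional expectation predictor of Yao *et al.* (2005), but left its theory open. The advantage of iterating was shown only numerically.

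Rates of convergence are now well understood. Li and Hsing (2010) and Zhang and Wang (2016) obtained uniform rates for local linear smoothers, and Xiao (2020) did so for penalized splines. Cai and Yuan (2011) found the minimax $L^2$-rate for the mean, and Berger *et al.* (2024) found the minimax uniform rate on synchronous grids. Recent minimax rate results include those of Gupta and Sriperumbudur (2026), Patilea and Saidi (2026) and, for principal components, Yan and Yao (2026). At a fixed noise level the optimal rate for the mean is attained without using the correlation, so rates cannot show whether the iteration helps.

Two other lines of work concern constants. For clusters of bounded size, Wang (2003), Lin *et al.* (2004) and Zhu *et al.* (2008) showed that using the true covariance minimizes the pointwise variance within classes of kernel or spline estimators. For independent data, Korostelev (1993) and Donoho (1994) found the exact minimax constant in supremum norm, and Gaïffas (2007) treated non-uniform random designs. These are the closest predecessors of our results.

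We determine the exact asymptotic minimax uniform risk for the mean of Gaussian functional data with smooth eigenfunctions under a random design, and show that a version of the iteration attains it. To our knowledge, neither this risk across sampling regimes nor its non-degenerate form at the transition has been published. The main tool is a finite sample inequality that controls all iterates at once and involves no eigenvalue spacings. We also prove a larger lower bound for every estimator that is based on the non-iterated spline fit.

Section 2 gives the model and the benchmark. Section 3 describes the procedure and states the theorems. Section 4 works out the sampling regimes, and Section 5 discusses limitations. Assumptions and proofs are in Appendix A.

## 2. Background

### 2.1. Model with measurement error

We observe
$$Y_{ij}=\mu(T_{ij})+Z_i(T_{ij})+\varepsilon_{ij},\qquad i\le n,\quad j\le m. \tag{1}$$
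The times have density $g$ on $[0,1]$, the centred trajectories $Z_i$ have covariance $G$, and the errors have variance function $\sigma^2$. All three functions are unknown. Put $N=nm$ and $\bar Z=n^{-1}\sum_iZ_i$. The theoretical working data of Yao and Lee are the independent variables $Y^*_{ij}=\mu(T_{ij})+\varepsilon_{ij}$.

Let $[f]_\alpha$ be the Hölder constant of order $\alpha-k$ of $f^{(k)}$, where $k=\lceil\alpha\rceil-1$. The mean belongs to
$$\mathcal H=\{f:\|f\|_\infty\le L_0,\ [f]_\alpha\le L\}.$$

Let $\Sigma$ be the covariance matrix of the first subject's measurements given their times, and set
$$\rho(t)=\sigma^2(t)\,E\{(\Sigma^{-1})_{11}\mid T_{11}=t\}.$$
Define the variance functions
$$v_0(t)=\frac{\sigma^2(t)+G(t,t)}{g(t)},\qquad v_\infty=\frac{\sigma^2}{g\rho},\qquad v_l=v_\infty+(1-\rho)^{2l}(v_0-v_\infty). \tag{2}$$
The first belongs to smoothers that ignore the correlation. For fixed $m$, the second is the one found by Wang (2003).

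The quantity $1/(\Sigma^{-1})_{11}$ is the residual variance when the first measurement is predicted linearly from the others. Hence $\sigma^2/g\le v_\infty\le v_0$, with $v_\infty(t)<v_0(t)$ wherever $G(t,t)>0$. Predicting by the average of the other measurements within $m^{-1/2}$ of $t$ shows that $\rho\to1$ uniformly as $m\to\infty$.

### 2.2. Spline regression under working independence

Let $\mathcal V$ be a space of splines on $d$ equal intervals. We identify a function with its vector of values at the $T_{ij}$. Given a working variance function $\tilde\sigma^2$, put
$$\langle x,y\rangle=\frac1N\sum_{i,j}\frac{x_{ij}y_{ij}}{\tilde\sigma^2(T_{ij})}.$$
Write $\|\cdot\|$ for the associated norm and $S$ for the orthogonal projection onto $\mathcal V$. Lebesgue norms are written $\|\cdot\|_p$.

A penalized least squares fit in $\mathcal V$ depends on the responses only through $SY$. With a quadratic penalty, its value at any point is $\langle u,Y\rangle$ for a weight function $u\in\mathcal V$.

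### 2.3. Optimal recovery and the benchmark

We use the following result of Donoho (1994), with compactness of the support due to Leonov (1997). Among functions on the real line with $\|f\|_2\le1$ and $[f]_\alpha\le1$, the maximum $A_\alpha$ of $f(0)$ is attained by a compactly supported function $f_\alpha$. The kernel $K=f_\alpha/\int f_\alpha$ satisfies
$$\|K\|_2+\sup_{[f]_\alpha\le1}\Big|\int Kf-f(0)\Big|=A_\alpha. \tag{3}$$

Let $z_n^2=2\log N/(2\alpha+1)$. For a variance function $v$, define
$$h_n(t;v)=\Big\{\frac{z_n^2v(t)}{NL^2}\Big\}^{1/(2\alpha+1)},\qquad \psi_n(t;v)=A_\alpha L\,h_n(t;v)^\alpha .$$
With $\mathbb G$ a centred Gaussian process of covariance $G$, our benchmark is the random variable
$$\Psi_n(v)=\sup_{t\in[0,1]}\{\psi_n(t;v)+n^{-1/2}|\mathbb G(t)|\}. \tag{4}$$
We normalize errors by $r_n=n^{-1/2}+h_0^\alpha$, where $h_0=(\log N/N)^{1/(2\alpha+1)}$. A *loss* is a bounded, continuous, non-decreasing function $w$ on $[0,\infty)$.

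## 3. Iterative spline fitting with conditional expectations

### 3.1. The procedure

Let $\Pi$ be Schoenberg's operator, which forms a spline in $\mathcal V$ by using the values of a function at the knot averages as $B$-spline coefficients.

*Step 1*: from $\lceil n^{1/2}\rceil$ further subjects, compute pilot estimates $\tilde G$, $\tilde\sigma$ and $\tilde g$ as in lemma 1. Apply $\Pi$ to both arguments of $\tilde G$ and call the result $\Gamma$. Let $\Gamma_i$ be its matrix at the times of subject $i$, and let $D_i=\operatorname{diag}\{\tilde\sigma^2(T_{ij})\}$.

*Step 2*: set $\hat\mu^{(0)}=SY$.

*Step 3*: for $l=1,2,\ldots$, form working data and refit:
$$\hat Y_i^{(l)}=Y_i-\Gamma_i(\Gamma_i+D_i)^{-1}(Y_i-\hat\mu_i^{(l-1)}),\qquad \hat\mu^{(l)}=S\hat Y^{(l)}. \tag{5}$$

*Step 4*: compute $\tilde v_l$ from expression (2) with the pilot estimates. With $h=h_n(t;\tilde v_l)$, put
$$\hat\mu_l(t)=\int h^{-1}K\{(x-t)/h\}\,\hat\mu^{(l)}(x)\,dx. \tag{6}$$
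If this kernel extends outside $[0,1]$, use instead a fixed smooth, compactly supported, one-sided kernel that reproduces polynomials of degree below $\alpha$, with bandwidth $h_0(\log n)^{-1/2}$.

*Remark 1.* Recursion (5) is the EM algorithm for the fixed effects of a mixed model with given variance components (Laird and Ware, 1982). It converges to the generalized least squares spline, and $l=\infty$ denotes this limit.

*Remark 2.* The procedure differs in three ways from the conditional expectation version of IPS fitting. The covariance is estimated once, on separate subjects. It is regularized by adding a small kernel, instead of by truncation. Smoothing beyond projection onto $\mathcal V$ is postponed to the end. Taking the pilot subjects out of a given sample changes $n$ by a factor $1+o(1)$, which affects none of our limits.

### 3.2. Theoretical properties

The first theorem compares the working data with independent data at the scale of a smoother's standard error.

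**Theorem 1.** Under assumptions (a)–(g) in Appendix A.1, there are a constant $C$ and a sequence $\epsilon_n\to0$ such that the following holds with probability tending to 1, uniformly over $\mu\in\mathcal H$. For all $1\le l\le\infty$ and all $u\in\mathcal V$,
$$E\{\langle u,\hat Y^{(l)}-Y^*-\bar Z\rangle^2\mid\text{times, pilot}\}\le C(m^{-1/2}+\epsilon_n)\Big(\frac{\|u\|_2^2}{N}+\frac{\|u\|_1^2}{n}\Big). \tag{7}$$

For a smoother with $\|u\|_1=O(1)$ and $\|u\|_2^2\asymp1/h$, the last factor is the usual variance order $(Nh)^{-1}+n^{-1}$. The discrepancy is thus negligible as soon as $m\to\infty$. The data $Y^*+\bar Z$ are independent given $\bar Z$. The shift $\bar Z$ is invisible in a consistency statement, but it dominates on dense designs.

**Theorem 2.** Under assumptions (a)–(g), for any sequence $l=l_n\in\{1,2,\ldots,\infty\}$,
$$|\hat\mu_l(t)-\mu(t)-\bar Z(t)|\le\psi_n(t;v_l)+o_p(r_n) \tag{8}$$
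uniformly in $t\in[0,1]$ and $\mu\in\mathcal H$. Consequently, for every loss $w$,
$$\sup_{\mu\in\mathcal H}Ew(\|\hat\mu_l-\mu\|_\infty/r_n)\le Ew\{\Psi_n(v_l)/r_n\}+o(1). \tag{9}$$

Theorems 1 and 2 do not require normality. For the lower bounds we add assumption (h): the data are Gaussian and the eigenfunctions are $\alpha$-Hölder.

**Theorem 3.** Suppose that assumptions (a)–(d) and (h) hold, and let $w$ be a loss.

(i) With the infimum over all estimators, including those that know $G$, $\sigma$ and $g$,
$$\inf_{\check\mu}\sup_{\mu\in\mathcal H}Ew(\|\check\mu-\mu\|_\infty/r_n)\ge Ew\{\Psi_n(v_\infty)/r_n\}-o(1). \tag{10}$$

(ii) Let $\tilde\sigma$ be any non-random function bounded away from 0 and $\infty$. Over estimators that depend only on the times and $SY$, inequality (10) holds with $v_0$ in place of $v_\infty$.

If $l_n+m_n\to\infty$, then $v_l-v_\infty\to0$ uniformly. The two theorems therefore give our main conclusion.

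**Corollary 1.** Under assumptions (a)–(d) and (h), the minimax risk in expression (10) equals $Ew\{\Psi_n(v_\infty)/r_n\}+o(1)$. It is attained by $\hat\mu_l$ whenever $l_n+m_n\to\infty$.

*Remark 3.* The proof of theorem 3(i) does not use $m\le n$. If $m>n$, the minimax risk is attained by using only $n$ measurements per subject, since $\psi_n=o(n^{-1/2})$ already at $m=n$.

## 4. From sparse to dense designs

Corollary 1 describes four regimes.

(a) If $m$ is fixed, the minimax uniform error is asymptotically the deterministic quantity
$$A_\alpha L^{1/(2\alpha+1)}\Big\{\frac{2\log N}{(2\alpha+1)N}\max_tv_\infty(t)\Big\}^{\alpha/(2\alpha+1)}. \tag{11}$$
Each iteration multiplies the excess variance $v_l-v_\infty$ by $(1-\rho)^2$.

(b) If $m\to\infty$ and $m=o(n^{1/(2\alpha)}\log n)$, expression (11) holds with $v_\infty=\sigma^2/g$. One iteration then reaches the benchmark for the unobservable data $Y^*$.

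(c) If $m\sim c\,n^{1/(2\alpha)}\log n$, the benchmark multiplied by $n^{1/2}$ converges to
$$\sup_t\Big[|\mathbb G(t)|+A_\alpha L^{1/(2\alpha+1)}\Big\{\frac{\sigma^2(t)}{\alpha c\,g(t)}\Big\}^{\alpha/(2\alpha+1)}\Big].$$
The two sources of error add at each point, before the supremum is taken.

(d) If $m/(n^{1/(2\alpha)}\log n)\to\infty$, the limit is $\|\mathbb G\|_\infty$, as for fully observed curves.

In regimes (a) and (b), theorem 3(ii) shows that a non-iterated penalized spline in $\mathcal V$ loses at least the factor $(\max v_0/\max v_\infty)^{\alpha/(2\alpha+1)}$. This is so for every penalty and every further processing of $SY$. The simulation model of Yao and Lee has $\max_tG(t,t)=0.8$ and $\sigma^2=0.25$. With uniform times and $\alpha=2$, the factor in regime (b) is $4.2^{2/5}\approx1.78$.

## 5. Concluding remarks

For the mean function, the consistency results of Yao and Lee extend to exact first-order optimality of a modified iteration. Our theorems assume independent random times, so they do not contain the deterministic design of the original paper. We give no new rate for the covariance surface. As in the exact theory of Korostelev (1993) and Donoho (1994), the final bandwidth uses $\alpha$ and $L$. We have not treated adaptation to these constants, or re-estimation of the covariance within the iteration.

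## Appendix A

### A.1. Assumptions and notation

The laws of the times, trajectories and errors do not depend on $n$. Write $\|f\|_{\rm Lip}=\|f\|_\infty+\|f'\|_\infty$. We assume the following.

(a) The $T_{ij}$ are independent with a continuous positive density $g$ on $[0,1]$, and $2\le m=m_n\le n$.

(b) The $Z_i$ are independent copies of a centred Lipschitz process with $E\|Z\|_{\rm Lip}^4<\infty$. The function $\sigma$ is continuous and positive. The $\varepsilon_{ij}/\sigma(T_{ij})$ are independent and identically distributed, with mean 0, variance 1 and finite fourth moment. These variables, the trajectories and the times are mutually independent.

(c) $\mu\in\mathcal H$, where $\alpha\ge2$ and $L,L_0>0$.

(d) The splines have fixed degree at least $\alpha-1$ and simple interior knots, and $d\asymp N^\gamma$ with $1/(2\alpha)<\gamma<3/10$.

For a covariance kernel $H$ and a signed measure or density $\nu$, put $H[\nu]=\iint H\,d\nu\,d\nu$. The pilot estimates are independent of the data (1). With probability tending to 1 uniformly over $\mathcal H$, $\tilde G$ is a covariance kernel, $\tilde g$ is a density, and the following hold.

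(e) The uniform errors of $\tilde G$, $\tilde\sigma$ and $\tilde g$ are bounded by a deterministic null sequence.

(f) $\tilde G[\delta_s-\delta_t]\le C|s-t|$ for all $s$ and $t$.

(g) For all finitely supported $\nu$ and Lipschitz $f$,
$$G[\nu]\le C\tilde G[\nu],\qquad \Big(\int f\,d\nu\Big)^2\le C(\log n)^2\|f\|^2_{\rm Lip}\,\tilde G[\nu].$$

Lemma 1 shows that (e)–(g) place no further restriction on the model. The last assumption is used only for lower bounds.

(h) The trajectories and standardized errors are Gaussian. Each eigenfunction $\phi_k$ of $G$ with positive eigenvalue has $[\phi_k]_\alpha<\infty$.

We write $\lesssim$ for inequality up to a constant that is free of $n$, $m$, $l$ and $\mu$. We use these standard spline facts (de Boor, 2001):

- for $u\in\mathcal V$, $\|u\|_\infty^2\lesssim d\|u\|_2^2$ and $\|u\|_\infty\lesssim d\|u\|_1$, also on each knot interval separately;
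- $\|f-\Pi f\|_\infty\lesssim\|f'\|_\infty/d$;
- each $\mu\in\mathcal H$ has an approximant $\mu_{\mathcal V}\in\mathcal V$ with $\|\mu-\mu_{\mathcal V}\|_\infty\lesssim d^{-\alpha}$.

By (d), both $Nd^{-2\alpha}$ and $(dh_0)^{-1}$ decay as powers of $N$.

The kernel $\Gamma$ converges uniformly to $G$ and inherits (f). Indeed, $f\mapsto\Pi f(t)$ is a probability measure supported within $C/d$ of $t$, which settles the case $|s-t|\ge1/d$. For closer points, the difference of the two measures has mass 0, total variation $O(d|s-t|)$ and support of diameter $O(1/d)$.

Let $W_i=(\Gamma_i+D_i)^{-1}$, and let $B$ be block diagonal with blocks $\Gamma_iW_i=I-D_iW_i$. It is self-adjoint for $\langle\cdot,\cdot\rangle$, with spectrum in $[0,1-c/m]$ for some $c>0$. The same holds for $R=SB$ on $\mathcal V$. Recursion (5) reads $\hat\mu^{(l)}=S(I-B)Y+R\hat\mu^{(l-1)}$. Thus $\hat\mu^{(l)}=M_lY$, where
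$$M_0=S,\qquad M_\infty=(I-R)^{-1}S(I-B),\qquad M_l-M_\infty=R^l(M_0-M_\infty). \tag{12}$$
Every $M_l$ is the identity on $\mathcal V$.

### A.2. Auxiliary results and proofs of main theorems

**Lemma 1.** Under (a)–(c), pilot estimates satisfying (e)–(g) can be computed from two measurements on each of $\lceil n^{1/2}\rceil$ subjects.

*Proof.* Divide $[0,1]$ into $J=\lceil\log n\rceil$ equal bins, and let $\tilde g$ be the histogram of the $T_{i1}$. Let $\hat a_b$ and $\hat q_b$ be the averages of $Y_{i1}$ and $Y_{i1}^2$ over bin $b$. Let $\hat c_{bb'}$ be the average of $Y_{i1}Y_{i2}$ over the pair of bins $(b,b')$, minus $\hat a_b\hat a_{b'}$, and symmetrize this matrix. Its target is the covariance matrix $C_J$ of the vector $\zeta$ of $g$-weighted bin averages of $Z$.

By Chebyshev's inequality, all these statistics are within $n^{-1/5}$ of their targets with probability tending to 1, uniformly over $\mathcal H$. Then $\hat C=(\hat c_{bb'})+J^{-2}I$ satisfies $C_J\preceq\hat C\preceq C_J+2J^{-2}I$.

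Let $p(t)$ be the vector of weights for linear interpolation between bin midpoints, extended constantly at the ends. Define
$$\tilde G(s,t)=p(s)^{\rm T}\hat Cp(t)+J^{-1}e^{-J|s-t|},\qquad \tilde\sigma^2=\hat q_b-\hat a_b^2-\hat c_{bb}\ \text{ on bin }b.$$
Use fixed defaults if these are undefined or inadmissible. Uniform continuity gives (e), since $\mathcal H$ is uniformly Lipschitz. The function $p^{\rm T}\zeta$ has slope at most $2\|Z'\|_\infty$, and $|p(s)-p(t)|\lesssim J|s-t|$. This gives (f).

The squared reproducing kernel norm of $H(s,t)=J^{-1}e^{-J|s-t|}$ is
$$\tfrac12\int(f'^2+J^2f^2)+\tfrac12J\{f(0)^2+f(1)^2\}.$$
Hence $(\int f\,d\nu)^2\lesssim(\|f'\|_\infty^2+J^2\|f\|_\infty^2)H[\nu]$, which gives the second part of (g). Apply the same bound to $f=Z-p^{\rm T}\zeta$, for which $\|f'\|_\infty+J\|f\|_\infty\lesssim\|Z'\|_\infty$. Together with $C_J\preceq\hat C$, it gives the first part. ∎

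In proving theorems 1 and 2 we condition on the pilot and treat it as a deterministic sequence satisfying (e)–(g). For $u\in\mathcal V$, put
$$\nu_i^u=\sum_j\frac{u(T_{ij})}{\tilde\sigma^2(T_{ij})}\delta_{T_{ij}},\qquad Q_H(u)=\frac1N\sum_iH[\nu_i^u-\bar\nu^u],$$
where a bar denotes the average over subjects.

**Lemma 2.** With probability tending to 1, uniformly in $u\in\mathcal V$ and for $H\in\{\Gamma,G\}$,
$$\|u\|^2=\int u^2g/\tilde\sigma^2+o(\|u\|_2^2),\qquad \langle u,Bu\rangle=E\langle u,Bu\rangle+o(\|u\|_2^2), \tag{13}$$
$$Q_H(u)=\int\frac{u^2(t)H(t,t)g(t)}{\tilde\sigma^4(t)}\,dt-H[ug/\tilde\sigma^2]+o(\|u\|_2^2), \tag{14}$$
$$\max_i\sum_ju^2(T_{ij})\lesssim(m+d\log n)\|u\|_2^2. \tag{15}$$

*Proof.* We use the argument of Rudelson (1999). Let $X_1,\ldots,X_n$ be independent, identically distributed, positive semidefinite matrices of order $D$, and let $e=E\|\bar X-EX_1\|_{\rm op}$. The non-commutative Khintchine inequality bounds the expected norm of $\sum\pm X_i$, over random signs, by $C\{\log(2D)\|\sum X_i^2\|_{\rm op}\}^{1/2}$. Symmetrization therefore gives
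$$e^2\lesssim\frac{\log(2D)\,E\max_i\|X_i\|_{\rm op}}n\,(e+\|EX_1\|_{\rm op}). \tag{16}$$

Each form in expression (13) is an average of $n$ forms with norm $O(d)$ and bounded expectation. Since $d(\log n)^2/n\to0$, result (13) follows.

For result (14), take $X_i(u)=m^{-1}H[\nu_i^u-E\nu_i^u]$. Its expectation is the main term in equation (14). Its trace is $m^{-1}$ times the squared norm of a sum of $m$ independent centred Hilbert space vectors, each of squared norm $O(d)$. The bounded differences inequality gives $E\max_i\operatorname{tr}X_i\lesssim d\log n$, so inequality (16) applies. Finally, $\bar X-Q_H$ is the non-negative form $m^{-1}H[\bar\nu^u-E\bar\nu^u]$, whose expected trace is $O(d/n)$.

By Chernoff's bound, with probability tending to 1 no subject has more than $C(m/d+\log n)$ times in any knot interval. This gives result (15). ∎

We work on the event of lemma 2, conditionally on the times, unless stated otherwise. The stochastic part of the error is
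$$U_l=M_l(\Pi Z+\varepsilon)-\Pi\bar Z,$$
where $\Pi Z$ has entries $\Pi Z_i(T_{ij})$.

Introduce independent centred Gaussian splines $Z_i^\circ$ with covariance $\Gamma$, and independent centred Gaussian errors $\varepsilon^\circ_{ij}$ with variances $\tilde\sigma^2(T_{ij})$. Put $y^\circ=Z^\circ+\varepsilon^\circ$ and $U_l^\circ=M_ly^\circ-\bar Z^\circ$. By (e) and (g), any linear statistic of the $\Pi Z_i$ and $\varepsilon_{ij}$ has variance at most a constant times that of its auxiliary counterpart. We call this *domination*.

**Lemma 3.** Fix any times for which $\|\cdot\|$ is a norm on $\mathcal V$, and suppose that $Q_\Gamma(u)\le\kappa\|u\|^2$ on $\mathcal V$. Then, for all $1\le l\le\infty$ and $u\in\mathcal V$,
$$E\langle u,U_l^\circ-S\varepsilon^\circ\rangle^2\le(6+4\kappa)\langle u,Bu\rangle/N. \tag{17}$$

*Proof.* We use the orthogonality that underlies best linear unbiased prediction (Robinson, 1991). The covariances of the vector $y^\circ$ with $\langle u,M_\infty y^\circ\rangle$, $\langle u,\varepsilon^\circ\rangle$ and $\bar Z^\circ(t)$ are respectively
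$$(I-R)^{-1}u/N,\qquad u/N,\qquad \Gamma(\cdot,t)/n.$$
All three belong to $\mathcal V$, on which $M_l-M_\infty$ vanishes. So $(M_l-M_\infty)y^\circ$ is uncorrelated with $U^\circ_\infty$ and with $S\varepsilon^\circ$.

Write $\Delta_l=U_l^\circ-S\varepsilon^\circ$. Then $\Delta_\infty$ has the smallest covariance among the $\Delta_l$, and expression (12) gives
$$E\langle u,\Delta_l\rangle^2=E\langle u,\Delta_\infty\rangle^2+E\langle R^lu,\Delta_0\rangle^2-E\langle R^lu,\Delta_\infty\rangle^2. \tag{18}$$
The same identity holds with $U^\circ$ in place of $\Delta$. Since $E\langle u,\Delta_0\rangle^2=Q_\Gamma(u)/N$ and $\|R^lu\|^2\le\langle u,Bu\rangle$ for $l\ge1$,
$$E\langle u,\Delta_l\rangle^2\le E\langle u,\Delta_1\rangle^2+\kappa\langle u,Bu\rangle/N.$$

It remains to treat one step. Direct expansion gives
$$\Delta_1=S(I-B)(Z^\circ-\bar Z^\circ)-SB(I-S)\varepsilon^\circ+R\Delta_0.$$
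Pair each term with $u$. The first becomes $\sum_i\int Z_i^\circ\,d(\lambda_i-\bar\lambda)$, where $\lambda_i=N^{-1}\sum_j(W_iu_i)_j\delta_{T_{ij}}$. Its variance is at most
$$\sum_i\Gamma[\lambda_i]=N^{-1}\langle(I-B)u,Bu\rangle\le\langle u,Bu\rangle/N.$$
The second has variance $\|(I-S)Bu\|^2/N\le\langle u,Bu\rangle/N$. The third has variance at most $\kappa\langle u,Bu\rangle/N$. Hence $E\langle u,\Delta_1\rangle^2\le3(2+\kappa)\langle u,Bu\rangle/N$. ∎

Lemma 2 gives $\kappa\lesssim1$. Therefore, uniformly in $l$,
$$E\langle u,U_l\rangle^2\lesssim E\langle u,U_l^\circ\rangle^2\lesssim\|u\|^2/N,\qquad \|M_l\|_{\rm op}\lesssim1. \tag{19}$$
The last bound holds because $\varepsilon^\circ$ alone contributes $\|M_l^*u\|^2/N$ to the middle variance, where $M_l^*$ is the adjoint.

**Lemma 4.** With expectation over the times,
$$E\langle u,Bu\rangle\lesssim m^{-1/2}(\|u\|_2^2+m\|u\|_1^2).$$

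*Proof.* Consider one subject and drop the index $i$. Divide $[0,1]$ into $\lceil m^{1/2}\rceil$ equal windows. Let $x_j$ be the $\tilde\sigma^{-2}$-weighted mean of $u$ over this subject's times in the window containing $T_j$. Put $a=D^{-1}(u-x)$. The inequality $u^{\rm T}Wu\ge2a^{\rm T}u-a^{\rm T}(\Gamma+D)a$ yields
$$u^{\rm T}(D^{-1}-W)u\le x^{\rm T}D^{-1}x+a^{\rm T}\Gamma a.$$

The entries of $a$ sum to 0 in every window. So (f) and Minkowski's inequality give $a^{\rm T}\Gamma a\lesssim m^{-1/2}(\sum_j|u_j|)^2$. With $m_I$ the number of times in window $I$,
$$x^{\rm T}D^{-1}x\lesssim\sum_I\ \sum_{j,k:\,T_j,T_k\in I}|u_ju_k|/m_I.$$
Given $T_j$ and $T_k$ in $I$, the expectation of $1/m_I$ is $O(m^{-1/2})$, because $E\{1+\operatorname{Bin}(r,p)\}^{-1}\le\{(r+1)p\}^{-1}$. Finally, $E(\sum_j|u_j|)^2\lesssim m\|u\|_2^2+m^2\|u\|_1^2$. Divide by $m$. ∎

#### A.2.1. Proof of theorem 1

We have
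$$S(\hat Y^{(l)}-Y^*-\bar Z)=(U_l-S\varepsilon)+(M_l-S)(\mu-\mu_{\mathcal V})+M_l(Z-\Pi Z)-S(\bar Z-\Pi\bar Z).$$
Pair each term with $u$. By domination and lemmas 2–4, the first obeys bound (7). By expression (19), the square of the second is $O(d^{-2\alpha}\|u\|_2^2)=o(\|u\|_2^2/N)$.

For the third, independence of subjects and the Cauchy–Schwarz inequality within subjects give
$$E\langle M_l^*u,Z-\Pi Z\rangle^2\lesssim\frac{m\|M_l^*u\|^2}{Nd^2}\lesssim\frac{\|u\|_2^2}{nd^2}\lesssim\frac{\|u\|_1^2}{nd}. \tag{20}$$
The fourth satisfies the same bound, since $E\{(\bar Z-\Pi\bar Z)(t)\}^2\lesssim1/(nd^2)$. ∎

#### A.2.2. Proof of theorem 2

Passing to subsequences, we may assume one of three cases:

- (A) $m$ is fixed;
- (B) $m\to\infty$ and $mh_0^2\to0$;
- (C) $mh_0^2$ is bounded away from 0.

In case (C), $h_0^{2\alpha}=\log N/(Nh_0)=o(1/n)$, so $\psi_n=o(r_n)$.

In every case $\tilde v_l/v_l\to1$ uniformly. For fixed $m$ this follows from (e), because $\rho$ is bounded away from 0. For $m\to\infty$, both $\rho$ and its pilot version tend to 1, by the argument of Section 2.1 and (f).

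For $k\in L^2[0,1]$, define $u_k\in\mathcal V$ by $\langle u_k,f\rangle=\int kf$ for all $f\in\mathcal V$. By expression (13), $\|u_k\|\lesssim\|k\|_2$.

*Variances.* Let $k=h^{-1}K\{(\cdot-t)/h\}$ be supported in $[0,1]$, with $h\asymp h_0$. We show that, in cases (A) and (B), uniformly in $t$, $h$ and $l\ge1$,
$$N\operatorname{var}\Big(\int kU_l\Big)=\{v_l(t)+o(1)\}\|k\|_2^2. \tag{21}$$

Put $u^0=\{\sigma^2(t)/g(t)\}\Pi k$, so that $\|u^0\|_1\lesssim1$. Polarize expression (13), and use $dh\to\infty$ and uniform continuity. This gives $\langle u^0,f\rangle=\int kf+o(\|k\|_2\|f\|_2)$ on $\mathcal V$. Hence $\|u_k-u^0\|=o(\|k\|_2)$ and
$$\|u_k\|^2=\{\sigma^2(t)/g(t)+o(1)\}\|k\|_2^2.$$

In case (B), lemmas 2 and 4 give
$$\langle u_k,Bu_k\rangle\lesssim\{m^{-1/2}+m^{1/2}h+o(1)\}\|k\|_2^2=o(\|k\|_2^2).$$
By lemma 3 and domination, $U_l$ may be replaced by $S\varepsilon$. This proves equation (21), since $v_l\to\sigma^2/g$.

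In case (A), separate the diagonal and off-diagonal entries of $W_i$. With expectation over the times, for $f\in\mathcal V$,
$$E\langle f,(I-B)u^0\rangle=\rho(t)\int fu^0g/\tilde\sigma^2+o(\|f\|_2\|u^0\|_2)+O(\|f\|_1\|u^0\|_1).$$
With expression (13), this shows that $\|Ru_k-\{1-\rho(t)\}u_k\|=o(\|u_k\|)$. On $[0,1-c/m]$, the functions $F(x)=x^l$ and $F(x)=(1-x)^{-1}$ are Lipschitz uniformly in $l$. The spectral theorem gives
$$F(R)u_k=F\{1-\rho(t)\}u_k+o(\|u_k\|). \tag{22}$$

Next,
$$NE\langle u,U_0^\circ\rangle^2=\|u\|^2+Q_\Gamma(u),\qquad NE\langle u,M_\infty y^\circ\rangle^2=\langle u,(I-R)^{-1}u\rangle. \tag{23}$$
Also, $\int k\bar Z^\circ$ has variance $O(1/n)=o(\|k\|_2^2/N)$. Equations (14), (22) and (23) thus give equation (21) for $U_0^\circ$ and $U_\infty^\circ$. Identity (18) for $U^\circ$, with equation (22), gives it for every $U_l^\circ$.

For fixed $m$, the covariance matrices of $\Pi Z+\varepsilon$ and $y^\circ$ agree as quadratic forms up to a factor $1+o(1)$. The term $\int k\Pi\bar Z$ is also negligible. This proves equation (21).

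*Fourth moments.* Let $k$ now be any function supported on an interval of length $O(h_0)$. Write $\int kU_l=\sum_i\zeta_i(k)$, where $\zeta_i(k)$ is the centred contribution of subject $i$. These terms are independent and linear in $k$. Let $q_i$ be the variance of the auxiliary counterpart of $\zeta_i(k)$. By (b) and (g), $E\zeta_i(k)^4\lesssim(\log n)^4q_i^2$. By expression (19), $\sum_iq_i\lesssim\|k\|_2^2/N$.

Put $u=u_k$ and $f=(I-R^l)(I-R)^{-1}u$, so that $M_l^*u=R^lu+(I-B)f$. Then
$$q_i\lesssim N^{-2}\{m|(R^lu)_i|^2+|f_i|^2\}+n^{-2}\|k\|_1^2,$$
where $|\cdot|$ is the Euclidean norm. By expressions (19) and (23), and since $M_\infty y^\circ=U_\infty^\circ+\bar Z^\circ$,
$$\|f\|^2\lesssim m\langle f,(I-R)f\rangle\le m\langle u,(I-R)^{-1}u\rangle\lesssim m(\|k\|_2^2+m\|k\|_1^2).$$
Using inequality (15) and $\|k\|_1^2\lesssim h_0\|k\|_2^2$, we obtain
$$\sum_iE\zeta_i(k)^4\lesssim\tau_n\|k\|_2^4/N^2,\qquad \tau_n=(\log n)^4(m+d\log n)(1+mh_0)/n. \tag{24}$$

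We have $Nh_0r_n^2\ge mh_0+\log N$, $h_0\ge n^{-2/5}$ and $d\lesssim n^{2\gamma}$ with $2\gamma<3/5$. Therefore
$$\frac{\tau_n}{h_0(Nh_0r_n^2)^2}\lesssim\frac{(\log n)^4}{nh_0^2}+\frac{d(\log n)^5}{nh_0}\to0. \tag{25}$$

*The supremum.* We use the following case of theorem 3.1 of Einmahl and Li (2008). Let $\zeta_i$ be independent centred continuous processes on a compact rectangle, with finite fourth moments in supremum norm, and let $V\ge\sup_x\sum_iE\zeta_i(x)^2$. For $\theta,y>0$,
$$P\Big(\Big\|\sum\zeta_i\Big\|_\infty\ge2E\Big\|\sum\zeta_i\Big\|_\infty+y\Big)\le e^{-y^2/\{(2+\theta)V\}}+C_\theta y^{-4}\sum E\|\zeta_i\|_\infty^4. \tag{26}$$

Consider
$$X(t,h)=h^{-1/2}\int_0^1K\{(x-t)/h\}U_l(x)\,dx,\qquad h_0/C\le h\le Ch_0.$$
Split the range of $t$ into $O(1/h_0)$ blocks of length of order $h_0$. In the coordinates $(t/h_0,h/h_0)$, the kernel and its first derivatives have bounded $L^2$-norms and supports of length $O(h_0)$. Apply expressions (19) and (24) to these kernels, and use the Sobolev embedding $W^{1,4}\subset L^\infty$ on a rectangle. On each block,
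$$E\|X\|_\infty^4\lesssim(1+\tau_n)/N^2,\qquad \sum_iE\|\zeta_i\|_\infty^4\lesssim\tau_n/N^2. \tag{27}$$
By result (25), $E\|X\|_\infty=o(r_nh_0^{1/2})$. This disposes of the boundedly many blocks whose kernels meet the boundary.

On any other block, with centre $t_b$, equation (21) allows $V=\{v_l(t_b)+o(1)\}\|K\|_2^2/N$ in cases (A) and (B). In case (C), take $V=C/N$. Apply inequality (26) with
$$y=(1+\theta)z_nV^{1/2}+\theta r_nh_0^{1/2}.$$
The exponential terms sum to $O(h_0^{-1}N^{-(1+\theta)/(2\alpha+1)})=o(1)$. The polynomial terms sum to $o(1)$ by result (25). Since $\theta$ is arbitrary, in all three cases
$$h^{-1/2}|X(t,h)|\le z_n\|K\|_2\{v_l(t)/(Nh)\}^{1/2}+o_p(r_n) \tag{28}$$
uniformly in $t$ and $h$.

The one-sided kernels, of bandwidth $h'=h_0(\log n)^{-1/2}$, are used on $O\{(\log n)^{1/2}\}$ blocks of length $h'$. By the argument for expression (27), the supremum of their stochastic term has fourth moment of order at most
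$$(\log n)^{3/2}(1+\tau_n)/(Nh_0)^2=o(r_n^4).$$
Their bias is $O(h'^\alpha)=o(r_n)$.

*Conclusion.* Write $\hat\mu^{(l)}=\mu+\bar Z+U_l+\eta$, where
$$\eta=(M_l-I)(\mu-\mu_{\mathcal V})+M_l(Z-\Pi Z)-(\bar Z-\Pi\bar Z).$$
Summing the bound $\|u\|_2^2/(nd^2)$ of expression (20) over an orthonormal basis of $\mathcal V$ shows that $\|\eta\|_2=O_p\{d^{-\alpha}+(nd)^{-1/2}\}$. Every kernel in step 4 has $L^2$-norm $O(h'^{-1/2})$, so $\eta$ contributes $o_p(r_n)$ by (d).

Since $E\|\bar Z'\|_2^2\lesssim1/n$, smoothing changes $\bar Z$ by $O_p\{(h_0/n)^{1/2}\}$ uniformly. By equation (3), the bias from smoothing $\mu$ with $K$ is at most $(A_\alpha-\|K\|_2)Lh^\alpha$. At $h=h_n(t;\tilde v_l)$, the main term in inequality (28) is $\{1+o(1)\}\|K\|_2Lh^\alpha$. Adding these bounds proves result (8).

The central limit theorem in the Hilbert space $W^{1,2}$ gives $n^{1/2}\bar Z\Rightarrow\mathbb G$ in supremum norm. The maps $x\mapsto\sup_t\{\psi_n(t;v_l)+n^{-1/2}|x(t)|\}/r_n$ are 1-Lipschitz, and $w$ is bounded and uniformly continuous. Result (9) follows. ∎

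#### A.2.3. Proof of theorem 3

We combine the random sign prior of Korostelev (1993) and Donoho (1994) with a diffuse prior on the leading principal components. Pass to a subsequence on which $m$ is fixed or tends to infinity. In part (i), let $v=v_\infty$ or $v=\sigma^2/g$ respectively. In part (ii), let $v=v_0$.

*The prior.* Fix $\theta\in(0,1)$, an integer $p\ge0$ not exceeding the rank of $G$, and distinct points $t_1,\ldots,t_q\in(0,1)$. Take $p=0$ if $m$ is fixed.

Within distance $1/\log N$ of each $t_b$, place equally spaced centres $x_j$ and bumps
$$f_j=(1-\theta)Lh_b^\alpha f_\alpha\{(\cdot-x_j)/h_b\},\qquad h_b=h_n(t_b;v).$$
Take the spacing to be a large fixed multiple of $h_b$. The supports are then disjoint. Since the derivative of order $\lceil\alpha\rceil-1$ of $f_\alpha$ is bounded, every signed sum of bumps has Hölder constant at most $(1-\theta)L$. There are $N^{1/(2\alpha+1)-o(1)}$ bumps near each $t_b$, with central value $\psi_b=(1-\theta)\psi_n(t_b;v)$.

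Let the $\omega_j$ be independent uniform signs. Independently, let $a$ be uniform on a fixed cube in $\mathbb R^p$. With $\phi=(\phi_1,\ldots,\phi_p)^{\rm T}$, put
$$\mu=\sum_j\omega_jf_j+n^{-1/2}a^{\rm T}\phi.$$
By (h), $\mu\in\mathcal H$ for large $n$.

Let $\xi$ be the vector of the first $p$ scores of $n^{1/2}\bar Z$. It is Gaussian, and independent of the rest of $\bar Z$ and of all $Z_i-\bar Z$. The data depend on $(a,\xi)$ only through $a+\xi$. Choose the cube so large that the laws of $(a+\xi,\xi)$ and $(a,\xi)$ are within $\theta$ in total variation.

*Information about the signs.* We reveal some variables to the statistician. Given these and the times, the observations form a Gaussian linear model in $\omega$. Let $\mathcal I(f)$ be its information form on the span $\mathcal F$ of the bumps. We claim that, with probability tending to 1, uniformly on $\mathcal F$,
$$\mathcal I(f)/N\le\int f^2/v+C\|f\|_1^2+o(\|f\|_2^2). \tag{29}$$
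Inequality (16) is available because $\|f\|_\infty^2\lesssim\|f\|_2^2/h_0$ on $\mathcal F$.

In part (i) with $m$ fixed, reveal nothing. Then $\mathcal I(f)=\sum_if_i^{\rm T}\Sigma_i^{-1}f_i$, where now $f_i$ and $\Sigma_i$ are the value vector and true covariance matrix of subject $i$. In the expectation of $\mathcal I(f)/N$, the diagonal entries give $\int f^2/v_\infty$ and the others give $O(\|f\|_1^2)$. Apply inequality (16).

In part (i) with $m\to\infty$, reveal $a+\xi$, the rest of $\bar Z$ and all $Z_i-\bar Z$. Then $\mathcal I(f)=\sum_{i,j}f^2(T_{ij})/\sigma^2(T_{ij})$. Apply inequality (16) to these $N$ independent terms.

In part (ii), reveal $a+\xi$ and the rest of $\bar Z$. The remaining noise in $SY$ is $S(Z-\bar Z+\varepsilon)$. The proof of equation (14) for $H=G$ needs only that $\tilde\sigma$ is bounded above and below. Together with inequality (16) for the error term, it shows that $N$ times the noise variance in direction $u\in\mathcal V$ is
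$$\Omega(u)=\int k^2v_0-G[k]+o(\|k\|_2^2),\qquad k=ug/\tilde\sigma^2.$$
Inequality (16) on $\mathcal V\times\mathcal F$ also gives $\langle u,f\rangle=\int kf+o(\|k\|_2\|f\|_2)$.

By the Cauchy–Schwarz inequality, $G[k]\le\int k^2(t)G(t,t)/g(t)\,dt$. So the operator $O=v_0-G$ on $L^2$ is bounded below by $\min(\sigma^2/g)>0$. Hence
$$\mathcal I(f)/N=\sup_{u\in\mathcal V}\{2\langle u,f\rangle-\Omega(u)\}\le\int fO^{-1}f+o(\|f\|_2^2).$$
In the identity
$$O^{-1}=v_0^{-1}+v_0^{-1}Gv_0^{-1}+v_0^{-1}GO^{-1}Gv_0^{-1},$$
the last two terms give quadratic forms of order $\|f\|_1^2$. This proves inequality (29).

The bumps occupy a set of vanishing measure, so $\|f\|_1^2=o(\|f\|_2^2)$ on $\mathcal F$. Also $NL^2h_b^{2\alpha+1}/v(t_b)=z_n^2$. The information matrix for $\omega$ is therefore at most $s^2I$, where $s^2=(1-\theta)z_n^2$, with probability tending to 1.

A Gaussian linear model with smaller information is a randomization of one with larger information. We may thus treat $\check\mu$ as a randomized function of the times, the revealed variables and independent observations $y_j\sim\mathcal N(s\omega_j,1)$.

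*Errors of both signs.* Call $j$ ambiguous if $|y_j|\le1/s$. These events are independent, with probabilities at least $cs^{-1}N^{-(1-\theta)/(2\alpha+1)}$. The number of ambiguous indices near each $t_b$ therefore tends to infinity in probability. Given all observations, the signs are independent, and an ambiguous sign takes either value with probability at least $(1+e^2)^{-1}$.

Divide the ambiguous indices near $t_b$ into disjoint pairs $(j,j')$, ordered so that $\check\mu(x_j)\ge\check\mu(x_{j'})$. With probability tending to 1, some pair has $\omega_j=-1$ and $\omega_{j'}=1$. The numbers $\check\mu(x_j)-\omega_j\psi_b$, over the centres near $t_b$, then have range at least $2\psi_b$. Let $c_b$ be their midrange. By continuity of $\phi$, with probability tending to 1,
$$\|\check\mu-\mu\|_\infty\ge\max_{b\le q}\{\psi_b+|c_b-n^{-1/2}a^{\rm T}\phi(t_b)|\}-o(n^{-1/2}). \tag{30}$$

*Adding the Gaussian term.* Write $a=(a+\xi)-\xi$. The modulus in inequality (30) becomes $|c_b'+n^{-1/2}\xi^{\rm T}\phi(t_b)|$, where $c_b'$ depends only on $a+\xi$ and on variables independent of $(a,\xi)$. At a cost of $\theta$ in total variation, the $c_b'$ may be taken independent of $\xi$.

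Anderson's (1955) inequality states that a centred Gaussian law gives a symmetric convex set at least as much mass as any translate of it. The sublevel sets of $x\mapsto\max_b(\psi_b+|x_b|)$ are symmetric and convex. So the Bayes risk is at least
$$Ew\Big[r_n^{-1}\max_{b\le q}\{(1-\theta)\psi_n(t_b;v)+n^{-1/2}|\xi^{\rm T}\phi(t_b)|\}\Big]-2\theta\|w\|_\infty-o(1).$$

The functions $\psi_n(\cdot;v)/r_n$ are bounded and equicontinuous, and $\mathbb G$ is continuous. Let $\theta\to0$, let $p$ increase to the rank of $G$, and let the points $t_b$ become dense. The displayed expectation approaches $Ew\{\Psi_n(v)/r_n\}$ uniformly in $n$. For fixed $m$, the choice $p=0$ suffices because $n^{-1/2}=o(r_n)$. For $m\to\infty$ in part (i), recall that $v_\infty\to\sigma^2/g$ uniformly. Both parts follow. ∎
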